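# The Price of Consecutive Platoons: Tight Lower Bounds for Order-Based Truck Platooning

Claude

*Autonomous unpublished manuscript*

## Abstract

A simple way to plan truck platoons on a common path is to sort the trucks and cut the list into consecutive platoons. Bouchery, Hezarkhani and Stauffer (2022) propose two heuristics of this kind and leave their worst-case performance open. This article determines that performance, and how far other ways of sorting can improve it. First, with sub-additive traveling costs and linear waiting costs, their recommended zero-inventory-ordering (ZIO) heuristic has worst-case ratio $\Theta(n^{1/3})$ for $n$ trucks. Second, in the worst case over cost functions and entry points, the best order fixed in advance has ratio exactly $4$, while their second heuristic, HEUR, has ratio exactly $e$. Neither a random order nor the best of $2^{o(n)}$ predetermined orders improves on $e$. Third, under a condition met by their empirical cost functions, HEUR secures at least $1/m$ of the optimal savings on a road with $m$ entry points. For suitably spread entry points, this share is again the best possible among these methods, and a single order may secure an arbitrarily small share.

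KEYWORDS: Platooning, Lot-Sizing, Worst-Case Analysis, Online Bidding, Cost Sharing.

## 1 Introduction

Trucks that drive in a platoon save fuel, but some must delay their departure to meet the others. A platform serving many operators has to decide who travels with whom and how the bill is divided.

Bouchery, Hezarkhani and Stauffer (2022), hereafter BHS, handle both decisions by sorting the trucks by earliest arrival time and allowing only consecutive platoons. One dynamic program then returns the best such plan, called the ZIO solution, together with a cost allocation that no consecutive coalition can improve upon. A slower variant, HEUR, first groups the trucks by starting location. Both are close to optimal on random instances. BHS give an example where ZIO loses 20%, and they ask when it has a performance guarantee.

Neither the dynamic program nor the allocation depends on the sorting key. A platform could sort by ready time, by a weighted sum of time and distance, or along a space-filling curve. It could also try many orders and keep the best plan. A bad example for one order therefore says little about the approach as a whole.

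In this article, we construct examples against all orders. The resulting lower bounds are tight, and they show that HEUR already achieves the best worst-case guarantees that this approach allows.

## 2 Literature Review and Contributions

Our work relates to platoon planning, to consecutive solutions in inventory theory, and to algorithms that commit to a decision before seeing their input.

Bhoopalam et al. (2018) survey platoon planning. Boysen et al. (2018) study trucks with a common origin and destination, and Chen and Hall (2026) give complexity results and guarantees for sequencing vehicles inside a given platoon. The closest work is BHS, whose model we adopt. They prove that ZIO is optimal when all trucks share a starting location, that its ratio can approach $6/5$ otherwise, and that HEUR is suboptimal by about 2.6% on a six-truck example. We know of no stronger worst-case results for either heuristic.

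Chan et al. (2002a, 2002b) show that ZIO policies are within $4/3$ of the optimum in certain lot-sizing models, which motivated the question of BHS. Chakravarty et al. (1985) give conditions for the optimality of consecutive groupings in joint replenishment. The stability of consecutive coalitions goes back to Greenberg and Weber (1986).

Fixing one order for all instances is the idea behind universal traveling salesman tours (Platzman and Bartholdi, 1989; Jia et al., 2005). Ezra et al. (2024) apply universal optimization to online joint replenishment. When the joint traveling cost does not depend on platoon size, our model is aggregation on a path, which is solvable offline in polynomial time (Bienkowski et al., 2013). Bienkowski et al. (2016) prove a lower bound of 4 for its online version. That bound exploits ignorance of the future, whereas our methods cut the list with full information. The constants $4$ and $e$ come from online bidding (Chrobak et al., 2008). Our upper bound rounds distances up to bids, a standard use of that problem. Our lower bounds use random instances in the manner of Yao (1977).

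We make three contributions, summarized in Table 1. First, we determine the growth rate of the ratio of ZIO. Second, we show that every order contains bidding strategies whose payments it can be forced to incur. This is our main result, and it gives the exact best ratio for every set of entry points. Third, we give a different construction that yields tight bounds on savings for realistic cost functions.

| Method | Worst-case cost ratio | Guaranteed share of savings |
|---|---|---|
| ZIO | $\Theta(n^{1/3})$ | $0$ |
| Best single order | $4$ | $0$ |
| Best random order or menu | $e$ | $1/m$ |
| HEUR | $e$ | $1/m$ |

Table 1: Tight bounds. Cost ratios are worst cases over cost functions and entry points. Shares hold under Assumption 1 and are worst cases over sets of $m\ge2$ entry points.

## 3 Model Formulation

Trucks enter a common path at distances from the destination that lie in a set $D=\{\delta_1<\dots<\delta_m\}$ of positive numbers. Truck $i$ has *type* $(t_i,d_i)\in\mathbb R\times D$, its earliest arrival time and its distance. An instance is a set $N$ of $n\geq 1$ trucks, several of which may share a type.

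The joint cost of $k$ trucks per unit of distance is $f_k$. The function $f$ is non-decreasing and sub-additive, with $f_0=0<f_1$. As in BHS (Section 3.1), a limit $L$ on platoon length is included by letting $f_k$ be the cost of the best split into parts of size at most $L$. We call $f$ *flat* if $f_k=f_1$ for all $k\ge1$.

For a platoon $S$, let $d_{(1)}\ge d_{(2)}\ge\dots$ be its distances and let $n_S(x)=|\{i\in S:d_i>x\}|$. Given a waiting rate $p>0$, its cost is $Z_S=Q_S+W_S$, where

$$Q_S=\int_0^\infty f_{n_S(x)}\,dx=\sum_{k=1}^{|S|}(f_k-f_{k-1})d_{(k)},\qquad W_S=p\sum_{i\in S}\Big(\max_{j\in S}t_j-t_i\Big).\tag{1}$$

Thus $Q$ is sub-additive, and it is monotone in both the set and the distances. A *plan* is a partition of $N$ into platoons, and $C(N)$ is the minimum cost of a plan. Traveling alone costs $U(N)=f_1\sum_i d_i$, so the optimal savings are $V(N)=U(N)-C(N)$.

**Definition 1 (Order).** *An order is a total order $\prec$ on $\mathbb R\times D$. It may depend on $D$, $f$ and $p$, but not on the instance. We denote by $C_\prec(N)$ the minimum cost of a plan whose platoons are intervals of the list of trucks sorted by $\prec$.*

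The value $\mathrm{ZIO}(N)$ corresponds to sorting by $t$. HEUR sorts by $d$, cuts this list into groups, applies ZIO within each group, and chooses the cuts optimally. Throughout, ties in $t$ are broken by $d$ and ties in $d$ by $t$.

**Definition 2 (Consecutive method).** *A consecutive method is one of the following:*

- *a single order;*
- *a random order, drawn independently of the instance;*
- *a menu, which prescribes for each $n$ a non-empty set of $2^{o(n)}$ orders and uses the best of them on each $n$-truck instance;*
- *HEUR.*

We write $C_{\mathcal A}(N)$ for the expected cost of method $\mathcal A$ and $V_{\mathcal A}=U-C_{\mathcal A}$ for its savings. Its *ratio* for given $D,f,p$ is $\sup_N C_{\mathcal A}(N)/C(N)$.

### 3.1 A useful lemma

One random instance that is bad for every order suffices to defeat all consecutive methods.

**Lemma 1.** *Fix $D,f,p$, and let $\Theta=\alpha C+\alpha'U$ for constants $\alpha,\alpha'$. Suppose that a random instance $I$ takes finitely many values and satisfies $\mathbb E\,C_\prec(I)>\mathbb E\,\Theta(I)$ for every order. Then every consecutive method $\mathcal A$ has an instance $N$ with $C_{\mathcal A}(N)>\Theta(N)$.*

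The proofs are collected in Appendix A. They repeatedly use the following result.

**Fact 1** (BHS, Theorem 1). *If all trucks have the same distance, then $\mathrm{ZIO}(N)=C(N)$.*

## 4 Optimization Problem

### 4.1 Sorting by arrival time

Short trips cost little, but delaying many of them is expensive. They can therefore keep long trips apart.

**Example 1.** Place $k\ge2$ trucks of distance 1 at times $g,2g,\dots,kg$. Midway between each two successive ones, place a cluster of $\lceil 2f_1/(pg)\rceil$ trucks of distance $\epsilon$.

A ZIO platoon with $j\ge1$ long trips contains $j-1$ whole clusters, each with waiting cost at least $f_1$. Its traveling cost is at least $f_1$, so its total cost is at least $jf_1$. Hence $\mathrm{ZIO}(N)\ge kf_1$. In contrast, using one platoon for the long trips and one for each cluster has a cost that tends to $f_k+pgk(k-1)/2$ as $\epsilon\to0$. △

**Theorem 1.**

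*(a) Every instance satisfies $\mathrm{ZIO}(N)\le(1+n^{1/3})\,C(N)$.*

*(b) For flat $f$ and every $n\ge16$, some $n$-truck instance with two entry points satisfies $\mathrm{ZIO}(N)\ge\frac23\lfloor(n/2)^{1/3}\rfloor\, C(N)$.*

*(c) For every $f$ and $p$, the supremum of $\mathrm{ZIO}/C$ over all $D$ and $N$ is $\sup_k kf_1/f_k$. This is also the supremum of $U/C$.*

By part (c), no condition on the cost function alone gives ZIO a better ratio than forming no platoons at all.

### 4.2 Arbitrary orders and online bidding

A *ladder* is a set $A=\{a_1<\dots<a_r\}\subseteq D$ with $a_r=\delta_m$. We set $a_0=0$. A bidder who submits $a_1,a_2,\dots$ until reaching an unknown threshold $x\in D$ pays

$$P(A,x)=\sum_{j:\,a_{j-1}<x}a_j .$$

The best deterministic and randomized bidding ratios are

$$\beta(D)=\min_A\max_{x\in D}\frac{P(A,x)}{x},\qquad \bar\beta(D)=\min_{\text{random }A}\ \max_{x\in D}\frac{\mathbb E\,P(A,x)}{x}.$$

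**Fact 2** (Chrobak et al., 2008; Theorem 4 of the preliminary version). *Over finite sets $D$, we have $\sup_D\beta(D)=4$ and $\sup_D\bar\beta(D)=e$.*

A ladder divides the trucks into *bands* $N_j=\{i:a_{j-1}<d_i\le a_j\}$. Its *band order* $\prec_A$ sorts by band, then by $t$, then by $d$. Both $C_{\prec_A}(N)$ and $\mathrm{HEUR}(N)$ are at most

$$\mathrm{ZIO}_A(N):=\sum_j\mathrm{ZIO}(N_j).$$

Our main theorem states that no other orders have better worst-case ratios.

**Theorem 2.** *Fix any set $D$ of entry points and any $p>0$.*

*(a) For every $f$, some band order has ratio at most $\beta(D)$. HEUR, the menu of all band orders, and some random band order each have ratio at most $\bar\beta(D)$.*

*(b) For flat $f$, every order has ratio at least $\beta(D)$, and every consecutive method has ratio at least $\bar\beta(D)$.*

The lower bounds come from the following family.

**Example 2.** Let $f$ be flat, with units chosen so that $f_1=p=1$. For a large integer $R$, put $M=R^3$ and $\eta=\delta_m/(mM^2)$. For $j=1,\dots,M$, *column* $j$ consists of the types $(j\eta,y)$ with $y\in D$.

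Given a set $H$ of columns and a threshold $x\in D$, the instance $I(H,x)$ has one truck of each of these $mM$ types. It also has $m^2M^3$ additional trucks of each *heavy* type, meaning each $(j\eta,y)$ with $j\in H$ and $y\le x$.

One platoon carries the first $mM$ trucks at cost at most $2\delta_m$. One platoon per column of $H$ carries the others. Hence

$$C(I(H,x))\le x|H|+2\delta_m.\tag{2}$$

△

The proof shows that any order assigns a ladder $A_j$ to each column $j$. For most columns, making the column heavy forces platoons of total cost at least $P(A_j,x)$, while the optimum pays only $x$. The order is chosen before $x$, just as the bids are.

**Corollary 1.** *In the worst case over $D$ and $f$, the best single order has ratio 4. HEUR and the best consecutive method have ratio $e$. With two entry points and $\rho=\delta_1/\delta_2$, the worst ratio of HEUR over $f$ is exactly $1/(1-\rho+\rho^2)$, which is at most $4/3$.*

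The flat case is solvable in polynomial time (BHS, Theorem 2), so these losses are caused by consecutiveness alone. For affine costs $f_k=K+ak$ ($k\geq1$) with $K>0$, every plan pays $a\sum_i d_i$. Theorem 2 is then tight for the remaining part of the cost.

### 4.3 The share of savings

For present-day trucks, platooning removes only a few percent of the cost, so every cost ratio is close to 1. The share of the optimal savings is then more informative. Let $s_k=kf_1-f_k\ge0$ be the savings of $k$ trucks per unit of distance.

**Assumption 1.** *We have $s_2>0$, and $s_{a+b-1}\le s_a+s_b$ for all $a,b\ge1$.*

In words, savings are sub-additive in the number of following trucks.

**Lemma 2.** *Let $2\le L\le\infty$. Suppose that a physical platoon of size $k$, with $2\le k\le L$, saves $c+c'(k-1)$ per unit of distance, where $c,c'\ge0$ and $c+c'>0$. Then the cost function with length limit $L$ satisfies Assumption 1.*

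This covers affine costs with $K>0$, with or without a length limit. It also covers both empirical functions in Table 2 of BHS, for which $(c,c')=(0.102,0.144)$ and $(0.027,0.0456)$.

**Theorem 3.** *Let $f$ satisfy Assumption 1, and let $p>0$ and $m\ge2$.*

*(a) For every $D$ of size $m$, HEUR saves at least $V(N)/m$ on every instance. So do a suitable random band order and the menu of all band orders.*

*(b) For every $\epsilon>0$, there is a set $D$ of size $m$ with the following properties. Every consecutive method $\mathcal A$ has an instance with $V_{\mathcal A}(N)<(1/m+\epsilon)V(N)$. Every single order has an instance with $V_\prec(N)<\epsilon V(N)$.*

The construction gives one long trip a possible partner at each entry point.

**Example 3.** Choose units so that $s_2=p=1$. Fix an integer $b\ge3$, put $\delta_k=(100b)^k$ for $0\le k\le m$, and let $D=\{\delta_1,\dots,\delta_m\}$.

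Take a complete $b$-ary tree whose root is at level $m$ and whose leaves are at level 0. The root has time 0. If a vertex at level $k\ge1$ has time $t$, its children have times

$$t-\delta_k(0.8+0.1j/b),\qquad j=1,\dots,b.$$

For $1\le k\le m$ and a leaf $u$, the instance $J(k,u)$ has one truck for each vertex at levels $1,\dots,k$. This truck has the time of its vertex and the distance of its level. One further truck has the time of $u$ and distance $\delta_m$. △

The only profitable platoons pair $u$ with one of its ancestors, and the ancestor at level $k$ is by far the best. For most leaves, an order can place $u$ next to this best partner for at most one value of $k$.

## 5 Cooperative Platooning Games and Cost Sharing

The ZIO allocation of BHS extends to any order. Number the trucks along $\prec$, and charge truck $i$ the amount $C_\prec(\{1,\dots,i\})-C_\prec(\{1,\dots,i-1\})$. Concatenating plans shows that no interval $S$ pays more than $C_\prec(S)$.

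We now allow objections from all coalitions. An allocation $\varphi$ of the cost of a plan is *$\alpha$-stable* if $\sum_{i\in S}\varphi_i\le\alpha C(S)$ for every $S\subseteq N$.

**Fact 3** (Chen and Zhang, 2016). *An economic lot-sizing game in which all players face the same concave ordering costs and the same linear holding and backlogging costs has a non-empty core.*

**Corollary 2.** *Fix $D$. The smallest $\alpha$ such that the HEUR plan has an $\alpha$-stable allocation for all instances and all concave $f$ is $\bar\beta(D)$. No menu achieves a smaller factor. For the best single order, the smallest such factor is $\beta(D)$.*

The allocations in this corollary need not coincide with the ZIO allocation.

## 6 Application and Insights

Consider the two empirical cost functions of BHS with $L=3$. Theorem 1(c) gives worst-case ZIO ratios of $2/1.87\approx1.070$ and $2/1.9606\approx1.020$. These ratios are small, but they correspond to losing all the savings.

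Such a loss can occur with three trucks. Take the first cost function, $p=100$ per hour, and the types $(0,100)$, $(0.1,10)$ and $(0.2,100)$, in hours and kilometers. The two long trips save $24.6-20=4.6$ together. A consecutive pair saves $2.46-10<0$, and all three trucks save $26.04-30<0$. ZIO therefore saves nothing, while HEUR finds the optimum.

**Observation 1.** *A small gap in total cost can hide the loss of the entire benefit of platooning.*

The Rotterdam case of BHS has two entry points, at 29 km and 43 km from the destination. Corollary 1 bounds the ratio of HEUR by $1849/1443<1.282$ for every cost function. Theorem 3(a) applies with $m=2$. The negative statements of Theorem 3(b) use widely spread entry points and do not apply to this road.

**Observation 2.** *In the Rotterdam setting, with either empirical cost function, HEUR secures at least half of the optimal savings for every arrival pattern and waiting rate.*

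## 7 Conclusions

We have determined the worst-case limits of planning platoons along predetermined orders. ZIO has no constant guarantee in general. HEUR has ratio $e$ and, under Assumption 1, secures $1/m$ of the savings. No consecutive method improves either guarantee.

Three questions remain. The first is the best cost ratio for a given non-flat function, such as $f_k=\lceil k/L\rceil$. The second is the best share of savings in terms of $\delta_m/\delta_1$, which matters when entry points are numerous but close together. The third is whether another predetermined family of coalitions guarantees a non-empty core at a lower price than intervals do.

## References

A. K. Bhoopalam, N. Agatz and R. Zuidwijk. Planning of truck platoons: A literature review and directions for future research. *Transportation Research Part B*, 107, 212–228, 2018.

M. Bienkowski, J. Byrka, M. Chrobak, Ł. Jeż, J. Sgall and G. Stachowiak. Online control message aggregation in chain networks. *WADS*, 2013.

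M. Bienkowski et al. Online algorithms for multi-level aggregation. *ESA*, 2016. arXiv:1507.02378.

Y. Bouchery, B. Hezarkhani and G. Stauffer. Coalition formation and cost sharing for truck platooning. *Transportation Research Part B*, 165, 15–34, 2022.

N. Boysen, D. Briskorn and S. Schwerdfeger. The identical-path truck platooning problem. *Transportation Research Part B*, 109, 26–39, 2018.

A. K. Chakravarty, J. B. Orlin and U. G. Rothblum. Consecutive optimizers for a partitioning problem with applications to optimal inventory groupings for joint replenishment. *Operations Research*, 33(4), 820–834, 1985.

L. M. A. Chan, A. Muriel, Z. J. M. Shen, D. Simchi-Levi and C. P. Teo. Effective zero-inventory-ordering policies for the single-warehouse multiretailer problem with piecewise linear cost structures. *Management Science*, 48(11), 1446–1460, 2002a.

L. M. A. Chan, A. Muriel, Z. J. M. Shen and D. Simchi-Levi. On the effectiveness of zero-inventory-ordering policies for the economic lot-sizing model with a class of piecewise linear cost structures. *Operations Research*, 50(6), 1058–1067, 2002b.

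X. Chen and J. Zhang. Duality approaches to economic lot-sizing games. *Production and Operations Management*, 25(7), 1203–1215, 2016.

Z.-L. Chen and N. G. Hall. Vehicle platooning. arXiv:2608.09864, 2026.

M. Chrobak, C. Kenyon, J. Noga and N. E. Young. Incremental medians via online bidding. *Algorithmica*, 50(4), 455–478, 2008. Preliminary version: Oblivious medians via online bidding, arXiv:cs/0504103.

T. Ezra, S. Leonardi, M. Pawłowski, M. Russo and S. W. Umboh. Universal optimization for non-clairvoyant subadditive joint replenishment. arXiv:2407.15809, 2024.

J. Greenberg and S. Weber. Strong Tiebout equilibrium under restricted preferences domain. *Journal of Economic Theory*, 38(1), 101–117, 1986.

L. Jia, G. Lin, G. Noubir, R. Rajaraman and R. Sundaram. Universal approximations for TSP, Steiner tree, and set cover. *STOC*, 2005.

L. K. Platzman and J. J. Bartholdi. Spacefilling curves and the planar travelling salesman problem. *Journal of the ACM*, 36(4), 719–737, 1989.

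A. C. Yao. Probabilistic computations: Toward a unified measure of complexity. *FOCS*, 1977.

## Appendix A: Proofs

### Proof of Lemma 1

Only finitely many types occur in $I$, and they can be ordered in finitely many ways. So there is $\gamma>0$ with $\mathbb E[C_\prec(I)-\Theta(I)]\ge\gamma$ for every order. Averaging proves the claim for single and random orders.

*Repetition.* Let $N$ consist of $r$ independent copies $I_1,\dots,I_r$ of $I$. Shift them in time by fixed amounts, so that every possible type of a copy follows every possible type of the preceding copies by at least $f_1\delta_m/p$.

Consider a platoon $S$, and let $I_l$ be the last copy that it meets. Then

$$W_S\ge\sum_jW_{S\cap I_j}+f_1\delta_m|S\setminus I_l|,\qquad Q_S\ge Q_{S\cap I_l},\qquad Q_{S\cap I_j}\le f_1\delta_m|S\cap I_j|.$$

Therefore

$$Z_S\ge\sum_jZ_{S\cap I_j}.\tag{3}$$

It follows that $C$, and hence $\Theta$, is additive over the copies. A consecutive plan restricts to a consecutive plan on each copy, so also $C_\prec(N)\ge\sum_jC_\prec(I_j)$.

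For a fixed order, the variables $X_j=C_\prec(I_j)-\Theta(I_j)$ are independent. Their means are at least $\gamma$, because shifting an order in time gives an order. Moreover $|X_j|\le\kappa$, where $\kappa$ is the largest value of $U(I)+|\Theta(I)|$. Hoeffding's inequality gives

$$\Pr\Big[\sum_jX_j\le\gamma r/2\Big]\le\exp\big(-\gamma^2r/(8\kappa^2)\big).$$

Thus, for any fixed family of $2^{o(r)}$ orders and large $r$, some outcome has $\sum_jX_j>\gamma r/2$ for every order in the family.

*Menus.* Since $n=O(r)$, the orders prescribed for all possible values of $n$ form such a family. This proves the claim.

*HEUR.* By Fact 1, merging two adjacent groups whose trucks all have one common distance does not increase the cost. So some optimal grouping has at most $m$ groups with a single distance. At most $m-1$ groups contain several distances, so there are fewer than $2m$ cuts.

Label each truck by the pair (distance, copy index). These labels are lexicographically non-decreasing along the list used by HEUR. Give each cut the label of the truck just before it, and mark the copies that appear in these cut labels.

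For a truck in an unmarked copy, the number of cuts before it equals the number of cut labels smaller than its own label. Let $\prec$ sort the possible types by the latter number, then by $t$, then by $d$. On each unmarked copy, the HEUR plan is consecutive for $\prec$.

This order depends only on the list of cut labels, so it belongs to a fixed family of at most $(mr+1)^{2m}$ orders. For the outcome obtained above for this family, (3) gives

$$\mathrm{HEUR}(N)-\Theta(N)\ge\sum_jX_j-\sum_{j\text{ marked}}C_\prec(I_j)>\gamma r/2-2m\kappa .$$

This is positive for large $r$. ∎

### Proof of Theorem 1

(a) Let an optimal plan have total traveling cost $Q$ and total waiting cost $W$. Divide the time axis into cells of length $z/p$ with a uniformly random offset, and form one platoon per non-empty cell. This is a ZIO plan whose expected waiting cost is at most $nz/2$.

Let $g_1,g_2,\dots$ be the gaps between successive times in an optimal platoon $S$, so that $W_S=p\sum_jjg_j$. The expected number of cells met by $S$ is $1+\sum_jy_j$, where $y_j=\min\{1,pg_j/z\}$. Since $y_i\le1$,

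$$\Big(\sum_jy_j\Big)^2\le2\sum_jy_j\sum_{i\le j}y_i\le2\sum_jjy_j\le\frac{2W}{z}.$$

By sub-additivity and monotonicity, the traveling cost of a cell is at most the sum of $Q_S$ over the optimal platoons that meet it. Hence

$$\mathrm{ZIO}(N)\le Q+Q\sqrt{2W/z}+nz/2 .$$

If $W=0$, let $z\to0$. Otherwise take $z=(2Q^2W/n^2)^{1/3}$. The last two terms then sum to $\frac32(2nQ^2W)^{1/3}$. This is at most $n^{1/3}(Q+W)$, because $Q^2W\le\frac4{27}(Q+W)^3$.

(b) Choose units with $f_1=p=1$. Use Example 1 with $k=\lfloor(n/2)^{1/3}\rfloor$ and $g=1/k^2$. It has $k+2k^2(k-1)\le n$ trucks, and we add the missing ones to a cluster. Then $\mathrm{ZIO}(N)\ge k$, while for small $\epsilon$,

$$C(N)\le1+\frac{k-1}{2k}+(k-1)\epsilon\le\frac32 .$$

(c) By (1), $Q_S\ge\inf_k(f_k/k)\sum_{i\in S}d_i$. Thus $\mathrm{ZIO}/C\le U/C\le\sup_kkf_1/f_k$. For the reverse inequality, let $\epsilon\to0$ and then $g\to0$ in Example 1. ∎

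### Proof of Theorem 2(a)

Raise every distance in band $N_j$ to $a_j$, and let $\widehat C_A(N)$ be the sum of the optimal costs of the raised bands. By Fact 1, each raised band has an optimal plan that is consecutive in $t$. Its trucks with equal times are identical, so this plan can follow the original tie-breaking. Restoring the distances does not increase its cost. Hence $\mathrm{ZIO}_A(N)\le\widehat C_A(N)$.

Now split each platoon $S$ of an optimal plan for $N$ by band. Waiting costs do not increase. The raised pieces have total traveling cost

$$\sum_ja_jf_{|S\cap N_j|}\le\sum_ja_jf_{n_S(a_{j-1})}=\sum_k(f_k-f_{k-1})\,P(A,d_{(k)}).$$

Suppose that a deterministic or random ladder satisfies $\mathbb E\,P(A,x)\le\alpha x$ on $D$. Then $\alpha\ge1$. Since $f_k-f_{k-1}\ge0$, summing over platoons and using (1) gives

$$\mathbb E\,\mathrm{ZIO}_A(N)\le\mathbb E\,\widehat C_A(N)\le\alpha\,C(N).\tag{4}$$

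Take ladders that attain $\beta(D)$ and $\bar\beta(D)$. HEUR and the menu of all band orders cost at most $\min_A\mathrm{ZIO}_A(N)$, so all the claims follow. ∎

### Proof of Theorem 2(b)

We use Example 2 with $R>m^2$. Fix an order $\prec$.

*Step 1: segments.* List the $mM$ types in this order and divide the list into runs of length $R$. In each run, cut after the last type of maximum distance, and repeat on the remainder. The maximum decreases strictly each time, so a run yields at most $m$ pieces, which we call *segments*.

There are at most $m^2M/R$ segments. Each segment $\sigma$ has at most $R$ types, and its last type has its largest distance, denoted $h(\sigma)$.

Call column $j$ *regular* if $j\eta$ is not the largest time in any segment. Each segment excludes one column, so at least $M(1-m^2/R)$ columns are regular.

*Step 2: ladders.* Let $A_j$ be the set of values $h(\sigma)$ over the segments that meet column $j$. It contains $\delta_m$, so it is a ladder. Let $\mathcal S(j,x)$ be the set of segments containing a type $(j\eta,y)$ with $y\le x$. We claim that

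$$\sum_{\sigma\in\mathcal S(j,x)}h(\sigma)\ge P(A_j,x).\tag{5}$$

Each $a\in A_j$ with $a<x$ is the value of a segment that meets column $j$ at a distance at most $a$. That segment belongs to $\mathcal S(j,x)$. So does the segment containing $(j\eta,x)$, whose value is at least $\min\{a\in A_j:a\ge x\}$. These segments have distinct values, which proves (5).

*Step 3: forced platoons.* In $I(H,x)$, call a segment *hit* if it belongs to $\mathcal S(j,x)$ for some regular $j\in H$. We claim that

$$C_\prec(I(H,x))\ge\sum_{\sigma\text{ hit}}h(\sigma).\tag{6}$$

Take any consecutive plan. A hit segment contains a heavy type and a strictly later type. If all its trucks lie in one platoon, the waiting cost is at least $m^2M^3\eta=mM\delta_m$, which is at least the right side of (6).

Otherwise, no hit segment lies in one platoon. The last trucks of the hit segments then lie in distinct platoons, because an interval containing two of them contains the whole of the later segment. These platoons cost at least the respective values $h(\sigma)$. This proves (6).

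*Step 4: a single order.* Some ladder $A$ is shared by at least $2^{-m}M(1-m^2/R)$ regular columns. A column shares a segment with at most $mR$ columns, itself included. We can therefore greedily select a set $H$ of these columns, no two of which share a segment, with

$$|H|\ge\frac{R^2(1-m^2/R)}{m2^m}.$$

Choose $x$ with $P(A,x)\ge\beta(D)x$. By (2), (5) and (6), the ratio of $\prec$ is at least

$$\frac{\beta(D)\,x|H|}{x|H|+2\delta_m}.$$

Since $x\ge\delta_1$, this tends to $\beta(D)$ as $R\to\infty$.

*Step 5: all consecutive methods.* By the minimax theorem, there is a probability vector $\lambda$ on $D$ with $\sum_x\lambda_xP(A,x)/x\ge\bar\beta(D)$ for every ladder. Draw $x$ with probability proportional to $\lambda_x/x$, and let $\bar x=\mathbb E\,x$. Then

$$\mathbb E\,P(A,x)\ge\bar\beta(D)\,\bar x\qquad\text{for every ladder }A.$$

Independently, put each column into $H$ with probability $q=R^{-2}$. This distribution does not depend on the order. By (2), $\mathbb E\,C\le R\bar x+2\delta_m$.

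Given $x$, suppose that a segment belongs to $\mathcal S(j,x)$ for exactly $\nu$ regular columns. Since $\nu\le R$, it is hit with probability

$$1-(1-q)^\nu\ge\nu q(1-q)^{\nu-1}\ge\nu q(1-1/R).$$

Combining this with (6) and (5) yields

$$\mathbb E\,C_\prec\ge q\Big(1-\frac1R\Big)\sum_{j\text{ regular}}\mathbb E\,P(A_j,x)\ge\Big(1-\frac1R\Big)\Big(1-\frac{m^2}R\Big)\bar\beta(D)\,R\bar x .$$

For any $0<\alpha<\bar\beta(D)$ and large $R$, we obtain $\mathbb E\,C_\prec>\alpha\,\mathbb E\,C$ for every order. Lemma 1 with $\Theta=\alpha C$ completes the proof. ∎

### Proof of Corollary 1

The constants 4 and $e$ follow from Theorem 2 and Fact 2.

For two entry points, choose the ladder $\{\delta_1,\delta_2\}$ with probability $q$ and $\{\delta_2\}$ otherwise. The bidding ratios at $\delta_1$ and $\delta_2$ are $q+(1-q)/\rho$ and $1+q\rho$. The first decreases in $q$ and the second increases. They agree at $q=(1-\rho)/(1-\rho+\rho^2)$, where both equal $1/(1-\rho+\rho^2)$. ∎

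### Proof of Lemma 2

We have $s_2=c+c'>0$. For a physical platoon, the required inequality is an equality if $a=1$ or $b=1$, and otherwise it reduces to $c\ge0$.

In general, line up $a+b-1$ trucks so that the parts of an optimal split are intervals. Restrict the split to the first $a$ trucks and to the last $b$ trucks. These two sets share one truck. The part containing that truck becomes two parts whose sizes sum to one more than its own, so their total savings are at least its savings. Every other part appears exactly once. Hence $s_{a+b-1}\le s_a+s_b$. ∎

### Proof of Theorem 3(a)

By (1), a platoon $S$ saves

$$V_S=\int_0^\infty s_{n_S(x)}\,dx-W_S=\sum_k(s_k-s_{k-1})d_{(k)}-W_S.\tag{7}$$

Let $N^k$ consist of the trucks of distance at least $\delta_k$, with their distances lowered to $\delta_k$. Put $A^1=\{\delta_m\}$ and $A^k=\{\delta_{k-1},\delta_m\}$ for $2\le k\le m$.

By Fact 1, $N^k$ has an optimal ZIO plan, which can follow the original tie-breaking. Restoring the distances does not reduce its savings, by (7) and $s\ge0$. The other trucks can travel alone. Thus

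$$U(N)-\mathrm{ZIO}_{A^k}(N)\ge V(N^k).$$

It suffices to prove $\sum_kV(N^k)\ge V(N)$, since a uniformly random $k$ then secures $V(N)/m$.

Let $S$ be a platoon of an optimal plan. Let $y_1>\dots>y_r$ be its distinct distances, and let $S_j$ be its trucks of distance $y_j$. Put $n_j=|S_1\cup\dots\cup S_j|$ and $n_0=0$. Let $z_j$ be a latest truck of $S_1\cup\dots\cup S_j$, with time $\tau_j$. Define

$$T_1=S_1,\qquad T_j=S_j\cup\{z_{j-1}\}\quad(j\ge2).$$

Assumption 1 gives $s_{n_j}-s_{n_{j-1}}\le s_{|T_j|}$. Moreover, since $S_1\ne\emptyset$,

$$\sum_jW_{T_j}=p\sum_j\sum_{i\in S_j}(\tau_j-t_i)+p(\tau_r-\tau_1)\le W_S .$$

Consequently,

$$V_S=\sum_jy_j(s_{n_j}-s_{n_{j-1}})-W_S\le\sum_j\big(y_js_{|T_j|}-W_{T_j}\big).$$

If $y_j=\delta_k$, the $j$-th term on the right is the savings of $T_j$ as a platoon of $N^k$. For fixed $k$, the sets obtained from different optimal platoons are disjoint. Summing over $S$ proves the inequality. ∎

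### Proof of Theorem 3(b)

We use Example 3 with $b>m/\epsilon$, and identify trucks with their vertices. Write $\delta(v)=\delta_k$ for a vertex $v$ at level $k$. Let $w_k(u)$ be the ancestor of leaf $u$ at level $k$.

*Step 1: time gaps.* A proper descendant of $w$ precedes $w$ by at least $0.8\,\delta(w)$, and by at most

$$0.9\,\delta(w)\sum_{i\ge0}(100b)^{-i}\le0.91\,\delta(w).$$

Suppose instead that neither of $v,w$ is an ancestor of the other, and that their lowest common ancestor has level $l$. Its children are at least $10\delta_{l-1}$ apart, so

$$|t_v-t_w|\ge9\delta_{l-1}\ge9\max\{\delta(v),\delta(w)\}.$$

In particular, all times are distinct. Whenever $v$ precedes $w$ in time,

$$t_w-t_v\ge\max\{9\,\delta(v),\ 0.8\,\delta(w)\}.\tag{8}$$

*Step 2: profitable platoons.* We have $s_1=0$, and Assumption 1 gives $s_k-s_{k-1}\le s_2=1$. If $w$ is the latest truck of a platoon $S$ in $J(k,u)$, then (7) yields

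$$V_S\le\sum_{i\in S}d_i-\max_{i\in S}d_i-\sum_{i\in S}(t_w-t_i).$$

If $u\notin S\setminus\{w\}$, this is at most $\sum_{i\in S\setminus\{w\}}(d_i-(t_w-t_i))$, which is non-positive by (8). Otherwise $u$ has the maximum distance, and

$$V_S\le\big(d_w-(t_w-t_u)\big)+\sum_{i\in S\setminus\{u,w\}}\big(d_i-(t_w-t_i)\big).$$

The first term is at most $0.2\,d_w$, and it is negative unless $w$ is an ancestor of $u$. By (8), each further term is at most $-\frac89(t_w-t_i)<-0.7\,d_w$.

Hence the only platoons with positive savings are the pairs $\{u,w_j(u)\}$ with $j\le k$. Such a pair saves

$$v_j(u)=\delta_j-(t_{w_j(u)}-t_u)\in[0.09\,\delta_j,\ 0.2\,\delta_j].$$

A plan contains at most one of these pairs, so $V(J(k,u))=v_k(u)$.

Fix an order. Say that $u$ *succeeds at $k$* if $u$ and $w_k(u)$ are adjacent in the sorted list of $J(k,u)$. If it does not, then

$$V_\prec(J(k,u))\le0.2\,\delta_{k-1}<v_k(u)/b.\tag{9}$$

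*Step 3: two successes are rare.* Let $B_k$ be the set of vertices at levels $1,\dots,k$. Suppose that $u$ succeeds at both $k$ and $l$, where $k<l$. In the order $\prec$, no element of $B_k$ lies strictly between $u$ and $w_k(u)$. None lies strictly between $u$ and $w_l(u)$ either, since $B_k\subseteq B_l$. Therefore $w_k(u)$ is the predecessor or the successor of $w_l(u)$ among the elements of $B_k$.

Each vertex at level $l$ thus allows at most two choices of $w_k(u)$. It has at least $b$ descendants at level $k$, each with the same number of leaves. So at most a fraction $2/b$ of the leaves succeed at both $k$ and $l$.

Since $b\ge3$, some leaf fails at level 1 or at level 2. By (9), this proves the claim for single orders.

*Step 4: all consecutive methods.* Let $c(u)$ count the levels at which $u$ succeeds. From $c\le1+\binom c2$ and Step 3,

$$\sum_uc(u)\le b^m\Big(1+\frac{m(m-1)}b\Big).$$

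Draw $(k,u)$ with probability $\omega/v_k(u)$, where $\omega$ is the normalizing constant. This distribution does not depend on the order, and $\mathbb E\,V=\omega mb^m$. By (9), every order satisfies

$$\mathbb E\,V_\prec\le\omega\sum_u\Big(c(u)+\frac mb\Big)\le\omega b^m\Big(1+\frac{m^2}b\Big)<\theta\,\mathbb E\,V,\qquad\text{where }\theta=\frac1m+\epsilon .$$

Apply Lemma 1 with $\Theta=U-\theta V=\theta C+(1-\theta)U$. ∎

### Proof of Corollary 2

Flat functions are concave. The lower bounds therefore follow from Theorem 2(b) by taking $S=N$.

For the upper bounds, consider a raised band from the proof of Theorem 2(a). After time is reversed, its platooning game is a lot-sizing game with concave ordering cost $a_jf$, linear holding costs and prohibitively large linear backlogging costs (BHS, Section 4.1). By Fact 3, it has a core allocation.

Combining the bands gives a vector $\varphi^A$ with $\sum_{i\in S}\varphi^A_i\le\widehat C_A(S)$ for all $S$, with equality for $S=N$. Choose an optimal deterministic or random ladder, with bidding ratio $\alpha$, and let $\psi=\mathbb E\,\varphi^A$. Applying (4) to the instance $S$ gives $\sum_{i\in S}\psi_i\le\alpha C(S)$.

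The total of $\psi$ is $\mathbb E\,\widehat C_A(N)$. This is at least $C_{\prec_A}(N)$ in the deterministic case and at least $\mathrm{HEUR}(N)$ in the random case. Scaling $\psi$ down to the cost of the plan gives an $\alpha$-stable allocation. ∎
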